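# The Exact Approximation Order of XNet for the High-Dimensional Allen–Cahn Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

XNet is a one-hidden-layer network with Cauchy activation. It has been proposed for the Deep BSDE method because it approximates a fixed analytic function to arbitrarily high algebraic order. We determine which order survives when the constants may grow only polynomially with the dimension.

For the Allen–Cahn equation with horizon $T$ and terminal data of Fourier mass at most $A$, this order is exactly
$$\min\Big\{\frac12,\ \frac2\pi\arctan\frac1{A\sqrt{e^{2T}-1}}\Big\}.$$
XNet attains it, and no one-hidden-layer network does better, whatever its continuous activations and its weights. In particular, polynomial bounds on the Barron norm of the solution break down precisely at the time $\frac12\log(1+A^{-2})$. For the quadratic Hamilton–Jacobi–Bellman (HJB) equation the order is asymptotic to $1/A$. For both equations, ReLU networks with two hidden layers have order at least $\frac12$ for all $A$ and $T$.

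## 1 Introduction

High-dimensional semilinear parabolic equations arise in phase separation and in stochastic control. We consider
$$\partial_tu+\tfrac12\Delta u+f(u,\nabla u)=0\quad\text{on }[0,T)\times\mathbb R^d,\qquad u(T,\cdot)=g, \tag{1}$$
with the Allen–Cahn generator $f(y,z)=y-y^3$ or the HJB generator $f(y,z)=-\frac12|z|^2$.

The Deep BSDE method [3] solves (1) by representing $\nabla u$ at each time step with a neural network. Zheng, Yue, Xia and Li [1] studied it for these two generators, and replaced the usual two-hidden-layer feedforward network (FNN) by XNet [2]. Their motivation is the Cauchy approximation theorem, which gives a uniform error $C_pL^{-p}$ with $L$ units for every $p$. However, $C_p$ depends on the target and hence on $d$, and the error bounds of [1] leave the network error unevaluated. Which order does XNet have on these equations in high dimension, and is it better than that of the FNN?

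For one hidden layer, the standard way to obtain a dimension-independent order is to bound a Barron norm of the target [6]. E, Han and Jentzen [5, §3.4] list such a bound among the missing steps in the analysis of the Deep BSDE method. For nonlinear equations, Barron estimates are known for static HJB equations with a large discount [9] and for parabolic HJB equations over short times [10]. The bounds of [8] for variational equations have an exponent of $d$ that grows with the accuracy. E and Wojtowytsch [7] represent solutions of the viscous Hamilton–Jacobi equation with three hidden layers. Networks of growing depth overcome the curse of dimensionality for Lipschitz reaction terms [11]. Lower bounds for one hidden layer, such as [12, 13, 14], concern specially constructed targets. We know of no earlier matching upper and lower orders of this kind for a nonlinear equation with large data.

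**Main contributions.**

1. **The exact order for Allen–Cahn (Theorem 2).** We prove the formula in the abstract, for both $u$ and $\nabla u$. For $A=1$ it reads $\min\{\frac12,\frac2\pi\arcsin e^{-T}\}$. It also gives the exact time at which polynomial Barron bounds are lost (Corollary 1).
2. **The asymptotically exact order for HJB (Theorem 4).** The order is $(1+o(1))/A$ as $A\to\infty$.
3. **A second hidden layer removes the loss (Theorem 5).** The FNN has order at least $\frac12$ for all data sizes and horizons.

The upper bounds rest on a continuation argument in Banach algebras between $L^\infty$ and a Barron space. Its main point is that the length of a continuation step is controlled by a maximum principle for complex solutions, and not by the norm in the algebra.

Several ingredients are classical. The link between Fourier algebras and holomorphy goes back to Helson, Kahane, Katznelson and Rudin [15], and interpolation algebras were used in that subject by Zafran [17]. We also use the energy increment of Frieze and Kannan [16], the tree expansion behind branching diffusion methods [20], and the trace-norm method for approximate rank [18]. Lens-shaped domains appear in related estimates on the discrete cube [22].

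**Outline of the article.** Section 2 fixes the setting. Section 3 states the results and gives the main arguments, and Section 4 concludes. The remaining proofs are in Appendices A–C.

## 2 Deep BSDE Method and Network Architectures

### 2.1 The Approximation Target

Let $X_t=\xi+W_t$, where $\xi\in\mathbb R^d$ and $W$ is a Brownian motion. With $h=T/N$ and $t_n=nh$, the Deep BSDE method runs
$$Y_{n+1}=Y_n-hf\big(Y_n,\phi_n(X_{t_n})\big)+\phi_n(X_{t_n})\cdot(W_{t_{n+1}}-W_{t_n})$$
and minimizes $\mathbb E|g(X_T)-Y_N|^2$ over $Y_0$ and the networks $\phi_n$. In its error analysis [4, 1], the architecture enters through the accuracy with which $\phi_n$ represents $\nabla u(t_n,\cdot)$, up to time discretization.

Write $S_\tau g=u(T-\tau,\cdot)$ and $P_\tau w(x)=\mathbb E\,w(x+W_\tau)$. We use the bounded mild solutions
$$S_\tau w=P_\tau w+\int_0^\tau P_{\tau-s}\big(S_sw-(S_sw)^3\big)\,ds\qquad\text{(Allen–Cahn)}, \tag{2}$$
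$$S_\tau w=-\log P_\tau e^{-w}\qquad\text{(HJB)}. \tag{3}$$

For $A>0$, let $\mathcal G_d(A)$ be the set of real functions
$$g(x)=\int e^{i\omega\cdot x}\,\nu(d\omega),\qquad \int d|\nu|\le A,\qquad\int|\omega|^2\,d|\nu|\le Ad,$$
where $\nu$ is a complex measure. In the normalization (1), the Allen–Cahn benchmark of [3, 1] has $g(x)=(2+0.8|x|^2)^{-1}$. This is a positive mixture of Gaussians with $g(0)=\frac12$ and $-\Delta g(0)=0.4d$, so it lies in $\mathcal G_d(\frac12)$.

### 2.2 XNet, Ridge Networks and Feedforward Networks

We compare three families of width $L$. No bound is imposed on the weights.

- **XNet:** $\ \operatorname{Re}\sum_{k\le L}\dfrac{\gamma_k}{a_k\cdot x+c_k+ie_k}$, with $\gamma_k\in\mathbb C$, $a_k\in\mathbb R^d$, $c_k,e_k\in\mathbb R$ and $e_k\ne0$.
- **Ridge:** $\ \sum_{k\le L}\psi_k(a_k\cdot x)$, with arbitrary continuous $\psi_k$. This family contains XNet.
- **FNN:** ReLU networks with two hidden layers of $L$ neurons each and an affine output.

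Put $Q_R=[-R,R]^d$.

**Definition 1.** Fix the equation, $A$ and $T$. An exponent $\alpha\ge0$ is *admissible* for a family $\mathcal N$ if there is a constant $C$ such that
$$\inf_{\phi\in\mathcal N\text{ of width }L}\ \sup_{Q_1}|S_Tg-\phi|\le Cd^CL^{-\alpha}\qquad\text{for all }d,L\ge1,\ g\in\mathcal G_d(A).$$
The *order* $\alpha(\mathcal N)$ is the supremum of the admissible exponents. The *gradient order* $\alpha^\nabla(\mathcal N)$ is defined in the same way, with every $\partial_jS_Tg$ in place of $S_Tg$.

Stacking $d$ scalar networks multiplies the width by $d$, so vector-valued networks have the same gradient order. The order at time $t$ is obtained by replacing $T$ with $T-t$.

Throughout, constants $C$ may depend on $A$, $T$ and the exponents chosen, but never on $d$, $g$, $L$ or $R$.

## 3 Approximation Order of the Networks

### 3.1 Approximation Analysis in Interpolation Algebras

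Fix $g\in\mathcal G_d(A)$. For a real signed measure $\ell$ of total variation $\|\ell\|$, write $(\ell*g)(x)=\int g(x+y)\,\ell(dy)$, and set
$$\mathcal V=\{\ell*g:\|\ell\|\le1\}.$$
Functions in $\mathcal V$ take values in $[-A,A]$ and are $A\sqrt d$-Lipschitz.

Let $\mathcal X$ denote one of the following two algebras, which correspond to one and two hidden layers.

- $\mathcal B$ consists of the functions $V=\int e^{i\omega\cdot x}\nu_V(d\omega)$ with finite norm $\int(1+\eta|\omega|/\sqrt d)^2\,d|\nu_V|$. The parameter $\eta\in(0,1]$ is fixed in Lemma 2.
- $\mathcal C$ consists of the countable sums $V=\sum_jc_je^{i\ell_j*g}$, normed by the infimum of $\sum_j|c_j|(1+\|\ell_j\|)^2$ over all representations.

Both are unital Banach algebras of bounded, uniformly continuous functions. Their norms are translation invariant and dominate $\|\cdot\|_\infty$. For $0<\theta<1$, define the real interpolation space $\mathcal X_\theta$ by
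$$\|v\|_\theta=\inf\Big\{\sum_{j\ge0}\max\big(e^{\theta j}\|v_j\|_\infty,\ e^{-(1-\theta)j}\|v_j\|_{\mathcal X}\big):\ v=\sum_{j\ge0}v_j\Big\}.$$

**Lemma 1.** The space $\mathcal X_\theta$ is a Banach algebra with a translation-invariant norm. For $\theta<\theta'$ we have $\|v\|_\infty\le\|v\|_\theta\le\|v\|_{\theta'}\le\|v\|_{\mathcal X}$, and for every integer $J\ge0$,
$$\|v\|_\theta\le e^{\theta J}\|v\|_\infty+2e^{-(\theta'-\theta)J}\|v\|_{\theta'}. \tag{4}$$

Thus, on bounded subsets of $\mathcal X_{\theta'}$, uniform closeness implies closeness in $\mathcal X_\theta$, with a modulus independent of $d$ and $g$.

We need a rectangle and a lens in the complex plane:
$$D_b=\{|\operatorname{Re}z|\le A+1,\ |\operatorname{Im}z|\le b\},\qquad\Lambda_\theta=\{\tanh\zeta:|\operatorname{Im}\zeta|<\pi\theta/4\}.$$
The lens $\Lambda_1$ is the unit disc. For $\theta\le1$, the lens $\Lambda_\theta$ lies in the strip $|\operatorname{Im}z|<\tan(\pi\theta/4)$ and contains the part of the imaginary axis in that strip.

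**Condition R$(b,\theta_0)$.** There is a constant $K$, independent of $d$ and $g$, such that $\|(\zeta-v)^{-1}\|_{\theta_0}\le K$ for all $\zeta\in\partial D_b$ and $v\in\mathcal V$.

**Lemma 2 (Resolvent Bounds).** Let $0<\theta_0<1$. If $b>A\tan(\pi\theta_0/4)$, then $\mathcal B$ satisfies R$(b,\theta_0)$ for some $\eta=\eta(A,b,\theta_0)$. The algebra $\mathcal C$ satisfies R$(b,\theta_0)$ for every $b>0$.

Under this condition the resolvents are continuous in $\zeta$. Cauchy's formula in $k$ variables therefore gives a constant $K_0\ge1$ such that
$$\|G(v_1,\dots,v_k)\|_{\theta_0}\le K_0^k\sup_{D_b^k}|G| \tag{5}$$
for all $v_i\in\mathcal V$ and all $G$ holomorphic near $D_b^k$.

**Lemma 3 (From Algebras to Networks).** Let $v\in\mathcal X_\theta$ be real, $\alpha<\theta/2$ and $R\ge1$. There is a network $\phi$ of width $L$, an XNet if $\mathcal X=\mathcal B$ and an FNN if $\mathcal X=\mathcal C$, such that
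$$\sup_{Q_R}|v-\phi|\le C(dR)^CL^{-\alpha}\|v\|_\theta.$$

Lemmas 1–3 are proved in Appendix A. Estimate (5) is useful only for bounded $k$, and the next lemma provides such a bound. A *step kernel with $k$ cells* is a function
$$H(x,y)=\sum_{i\le k}v_i(x)1_{E_i}(y),$$
where $v_i\in\mathcal V$ and $(E_i)$ is a Borel partition of $\mathbb R^d$.

**Lemma 4 (Reduction to Boundedly Many Cells).** Let $H$ be a step kernel, or let $H(x,y)=g(x+y)$. For every probability measure $\mu$ and every $\varepsilon>0$ there is a step kernel $H'$ with at most $k(A,\varepsilon)$ cells such that
$$\sup_x\int|H(x,y)-H'(x,y)|\,\mu(dy)\le\varepsilon.$$

*Proof.* In both cases $H(x,y)=\int e^{i\omega\cdot x}a_\omega(y)\,\nu(d\omega)$ with $|a_\omega|\le1$. For a finite partition, let $\Pi$ be the associated conditional expectation in $L^2(\mu)$. Define its energy by $\mathcal E=\int\|\Pi a_\omega\|_2^2\,d|\nu|\in[0,A]$. Start from the trivial partition.

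Suppose that $\|(I-\Pi)H(x,\cdot)\|_2>\varepsilon$ for some $x$. Split each cell into at most $4A/\varepsilon+1$ pieces on which $H(x,\cdot)$ oscillates by at most $\varepsilon/2$. The new projection $\Pi'$ satisfies
$$\frac\varepsilon2\le\|(\Pi'-\Pi)H(x,\cdot)\|_2\le\int\|(\Pi'-\Pi)a_\omega\|_2\,d|\nu|\le\sqrt{A(\mathcal E'-\mathcal E)}.$$
Hence the procedure stops after at most $4A^2/\varepsilon^2$ refinements. Take $H'(x,\cdot)=\Pi H(x,\cdot)$, with value $0$ on null cells. The cell averages belong to $\mathcal V$. ∎

### 3.2 Approximation Analysis for the Allen–Cahn Equation

Define
$$\rho(s)=(e^{2s}-1)^{-1/2},\qquad\beta(s,r)=\frac{re^s}{\sqrt{1-r^2(e^{2s}-1)}}\quad(0\le r<\rho(s)).$$
The function $\beta(\cdot,r)$ solves $\beta'=\beta+\beta^3$ with $\beta(0)=r$.

**Lemma 5 (Complex Double-Well Dynamics).** Let $w,w'$ be bounded Borel functions and let $0\le\tau\le T$.

(a) If $\|\operatorname{Im}w\|_\infty<\rho(T)$, then $S_\tau w$ exists and depends holomorphically on $w$. If $w$ takes values in $D_b$ with $b<\rho(T)$, then $|S_\tau w|\le M$ for a constant $M=M(A,b,T)$.

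(b) For real data, $|S_\tau w-S_\tau w'|\le e^\tau P_\tau|w-w'|$.

(c) There are signed measures $\lambda_{n,s}$ on $(\mathbb R^d)^n$ such that, whenever $\|w\|_\infty\le r<\rho(s)$,
$$S_sw(y)=\sum_{n\ge1}\int\prod_{i=1}^nw(y+y_i)\,d\lambda_{n,s},\qquad\sum_{n\ge1}\|\lambda_{n,s}\|r^n\le\beta(s,r).$$

The proof is in Appendix B. Part (c) alone gives estimates in a Banach algebra only for a time that shrinks as the norm grows. The following theorem removes this restriction.

**Theorem 1 (Regularity for Allen–Cahn).** Suppose that $\mathcal X$ satisfies R$(b,\theta_0)$ with $b<\rho(T)$. Then for every $\theta<\theta_0$,
$$\|S_\tau g\|_\theta+\sqrt\tau\,\max_j\|\partial_jS_\tau g\|_\theta\le C,\qquad0<\tau\le T. \tag{6}$$

*Proof.* For a step kernel $H$, let $U^H(\tau,y)$ denote the function $x\mapsto S_\tau[H(x,\cdot)](y)$. By Lemma 5(a), it has the form $G(v_1,\dots,v_k)$, where $G$ is holomorphic near $D_b^k$ and $|G|\le M$ on $D_b^k$. So it belongs to $\mathcal X_{\theta_0}$. By Cauchy's formula and dominated convergence, it is norm continuous in $y$ when $\tau>0$. It is a simple function of $y$ when $\tau=0$. We first bound it independently of $k$.

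Put $r=e(M+1)$, and choose an integer $J$ such that $s_0=T/J$ satisfies $\rho(s_0)>r$. Fix $\theta_0>\theta_1>\dots>\theta_J>\theta$. We prove by induction that
$$\|U^H(\tau,y)\|_{\theta_j}\le K_j\qquad\text{for all step kernels }H,\text{ all }y,\text{ and }\tau\le js_0, \tag{7}$$
with $K_j$ independent of $d$ and $g$. For $j=0$ this follows from (5) with $k=1$, after enlarging $K_0$. Assume (7) for some $j<J$, and put $\sigma=js_0$.

*Step 1: powers of averages.* Given points $y_1,\dots,y_n$ and signs $\epsilon_1,\dots,\epsilon_n$, set
$$w^H=\frac1n\sum_{i=1}^n\epsilon_iU^H(\sigma,y_i).$$
Apply Lemma 4 with $\mu$ the average of the laws of $y_i+W_\sigma$. Lemma 5(b) and (7), the latter applied to both $H$ and $H'$, give
$$\|w^H-w^{H'}\|_\infty\le e^T\varepsilon,\qquad\|w^H-w^{H'}\|_{\theta_j}\le2K_j.$$
By (4), we can fix $\varepsilon$, depending only on $K_j,T,\theta_j,\theta_{j+1}$, so that $\|w^H-w^{H'}\|_{\theta_{j+1}}\le1$.

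Now $w^{H'}=G(v_1,\dots,v_k)$ with $k\le k(A,\varepsilon)$ and $|G|\le M$. Applying (5) to $G^l$ gives $\|(w^{H'})^l\|_{\theta_0}\le C_jM^l$ for all $l\ge0$, where $C_j=K_0^{k(A,\varepsilon)}$. The binomial formula yields
$$\|(w^H)^n\|_{\theta_{j+1}}\le C_j(M+1)^n.$$

*Step 2: products.* In a commutative algebra, $n!\,a_1\cdots a_n$ is the average over all signs of $\epsilon_1\cdots\epsilon_n(\sum_i\epsilon_ia_i)^n$. Since $n^n/n!\le e^n$, Step 1 gives
$$\Big\|\prod_{i=1}^nU^H(\sigma,y_i)\Big\|_{\theta_{j+1}}\le C_jr^n.$$
The constant $C_j$ depends on $K_j$, but $r$ does not.

*Step 3: continuation.* Apply Lemma 5(c), for each $x$, to the data at time $\sigma$. By Step 2, the resulting series converges absolutely in $\mathcal X_{\theta_{j+1}}$, and
$$\|U^H(\sigma+s,y)\|_{\theta_{j+1}}\le C_j\beta(s_0,r),\qquad0\le s\le s_0.$$
This proves (7) for $j+1$.

*Step 4: the original data.* Apply Lemma 4 to $g(x+y)$, with $\mu$ the law of $W_\tau$, and let $\varepsilon\to0$. By Lemma 5(b), the functions $U^{H'}(\tau,0)$ converge uniformly to $S_\tau g$. By (7) and (4) they are Cauchy in $\mathcal X_\theta$. Hence $\|S_\tau g\|_\theta\le K_J$.

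Finally, differentiate (2), using
$$\partial_jP_sv=s^{-1}\,\mathbb E\big[W_s^{(j)}\,v(\cdot+W_s)\big]. \tag{8}$$
This is an integral of translates against a measure of mass at most $s^{-1/2}$. The map $(s,y)\mapsto S_sg(\cdot+y)$ is continuous in the uniform norm and bounded in $\mathcal X_{\theta'}$ for every $\theta'<\theta_0$. By (4) it is continuous in $\mathcal X_\theta$. We may therefore integrate in $\mathcal X_\theta$, which gives the gradient bound. ∎

For the converse, consider the solution with the constant terminal value $Az$:
$$\Psi(z)=\frac{Aze^T}{\sqrt{1+A^2z^2(e^{2T}-1)}},\qquad-1\le z\le1. \tag{9}$$

**Lemma 6 (Fast Approximation Forces Holomorphy).** Suppose that $\alpha>0$ is admissible for ridge networks, for the solution or for its gradient. Then $\alpha\le\frac12$, and $\Psi$ extends holomorphically to $\Lambda_\theta$ for every $\theta<2\alpha$.

The proof is in Appendix C.

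**Theorem 2 (Exact Order for Allen–Cahn).** For all $A,T>0$,
$$\alpha(\mathrm{XNet})=\alpha(\mathrm{Ridge})=\alpha_*(A,T):=\min\Big\{\frac12,\ \frac2\pi\arctan\frac1{A\sqrt{e^{2T}-1}}\Big\}.$$
The same holds for the gradient orders.

*Proof.* Let $\alpha<\alpha_*$, and choose $2\alpha<\theta<\theta_0<2\alpha_*$. Then $\theta_0<1$, and there is a $b$ with $A\tan(\pi\theta_0/4)<b<\rho(T)$. Lemma 2, Theorem 1 and Lemma 3, with $\mathcal X=\mathcal B$, show that $\alpha$ is admissible for XNet, for both the solution and its gradient.

Conversely, let $\alpha>0$ be admissible for ridge networks. By Lemma 6, $\alpha\le\frac12$, and the identity
$$\Psi(z)^2\big(1+A^2z^2(e^{2T}-1)\big)=A^2z^2e^{2T}$$
extends to $\Lambda_\theta$ for every $\theta<2\alpha$. It cannot hold at $z=i\rho(T)/A$. So this point lies outside all these lenses, which means that $\tan(\pi\alpha/2)\le\rho(T)/A$. ∎

**Corollary 1 (Breakdown of Barron Bounds).** Let $T_*=\frac12\log(1+A^{-2})$.

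(a) If $T<T_*$, the spectral Barron norm $\int(1+|\omega|)^2d|\nu_V|$ of $V=S_Tg$ is at most $Cd$ for all $g\in\mathcal G_d(A)$.

(b) If $T>T_*$, no polynomial in $d$ bounds this norm over $\mathcal G_d(A)$, even if $S_Tg$ may be modified outside $Q_1$. The same is true of the ReLU Barron norm of [7].

*Proof.* For (a), choose $\eta$ with $r=A(1+\eta)^2<\rho(T)$. Then $\|g\|_{\mathcal B}\le r$, so the series in Lemma 5(c) converges in $\mathcal B$, with norm at most $\beta(T,r)$.

For (b), a polynomial bound would make every $\alpha<\frac12$ admissible for ridge networks. For the spectral norm this follows from Lemma 3. For the ReLU norm it follows from the bound $d\|V\|/\sqrt L$ on the uniform error over $Q_1$ [7, (1.4)]. But $\alpha_*<\frac12$ when $T>T_*$. ∎

**Remark 1.** The Allen–Cahn experiments in [1] have $A=\frac12$ and $T=0.3$, while $T_*\approx0.80$. They lie in the range where XNet has order $\frac12$. Beyond $T_*$ the order decays quickly, as the following values for $A=1$ show.

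| $T$ | $0.3$ | $0.5$ | $1$ | $2$ | $5$ |
|---|---|---|---|---|---|
| $\alpha_*(1,T)$ | $0.5$ | $0.415$ | $0.240$ | $0.086$ | $0.0043$ |

### 3.3 Approximation Analysis for the HJB Equation

For the HJB equation, the role of $\rho(T)$ is played by $\pi/2$.

**Theorem 3 (Regularity for HJB).** If $\mathcal X$ satisfies R$(b,\theta_0)$ with $b<\pi/2$, then (6) holds for the HJB equation for every $\theta<\theta_0$.

*Proof.* The set $\{e^{-z}:z\in D_b\}$ is a compact subset of the open right half-plane. Hence there are $c,\delta>0$ with $|1-ce^{-z}|\le1-2\delta$ on $D_b$. For a step kernel $H$, put
$$w^H=1-c\,\mathbb E\,e^{-H(\cdot,W_\tau)}.$$
This is a convex combination of the functions $1-ce^{-v_i}$, so $\|w^H\|_{\theta_0}\le K_0$ by (5) with $k=1$.

Fix $\theta<\theta_1<\theta_0$. By Lemma 4 and (4), there is a step kernel $H'$ with boundedly many cells such that $\|w^H-w^{H'}\|_{\theta_1}\le\delta$. By (5), $\|(w^{H'})^l\|_{\theta_0}\le C(1-2\delta)^l$ for all $l\ge0$. The binomial formula gives $\|(w^H)^n\|_{\theta_1}\le C(1-\delta)^n$. Therefore
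$$-\log\mathbb E\,e^{-H(\cdot,W_\tau)}=\log c+\sum_{n\ge1}\frac{(w^H)^n}n$$
is bounded in $\mathcal X_{\theta_1}$, uniformly in $H$.

We pass to the kernel $g(x+y)$ as in Step 4 above. The gradient bound follows from (8) and $\partial_jS_\tau g=-e^{S_\tau g}\,\partial_jP_\tau e^{-g}$. ∎

The HJB nonlinearity vanishes on constants, so the converse needs a different profile. For $0<B<A$ and a one-dimensional Brownian motion $W$, put
$$\mathcal Z(z)=\mathbb E\exp\big(-B\cos2W_T-(A-B)z\sin W_T\big),\qquad\Psi=-\log\mathcal Z\ \text{ on }[-1,1]. \tag{10}$$

**Lemma 7.** Suppose that $\alpha>0$ is admissible for ridge networks, for the HJB solution or for its gradient. Then the function $\Psi$ in (10) extends holomorphically to $\Lambda_\theta$ for every $\theta<\min\{1,2\alpha\}$.

This is also proved in Appendix C.

**Theorem 4 (Order for HJB).** Fix $T>0$. Let $\alpha_A$ be the order or the gradient order of XNet or of ridge networks. Then
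$$\alpha_A\ge\min\Big\{\frac12,\ \frac2\pi\arctan\frac\pi{2A}\Big\}\quad\text{for all }A>0,\qquad\lim_{A\to\infty}A\,\alpha_A=1.$$

*Proof.* The inequality follows from Lemma 2, Theorem 3 and Lemma 3. It gives $\liminf A\alpha_A\ge1$.

Fix $s\in(\pi/2,\pi)$. Weight the law of $W_T$ by $e^{-B\cos2W_T}$ and normalize. As $B\to\infty$, $|\sin W_T|\to1$ in probability under this law. So we can fix $B=B(s,T)$ such that
$$\mathcal Z\Big(\frac{is}{A-B}\Big)=\mathbb E\big[e^{-B\cos2W_T}\cos(s\sin W_T)\big]<0.$$
By symmetry, the entire function $\mathcal Z$ is real on the imaginary axis, and $\mathcal Z(0)>0$. It therefore has a zero $iy$ with $0<y<s/(A-B)$.

On a lens to which $\Psi$ extends, $\mathcal Z=e^{-\Psi}$ has no zeros. For $A>B+s$, Lemma 7 thus gives $\alpha_A\le\frac2\pi\arctan\frac s{A-B}$. Let $A\to\infty$ and then $s\to\pi/2$. ∎

### 3.4 Feedforward Networks and the Deep BSDE Approximation Error

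**Theorem 5 (Two Hidden Layers).** For both equations and all $A,T>0$,
$$\alpha(\mathrm{FNN})\ge\tfrac12,\qquad\alpha^\nabla(\mathrm{FNN})\ge\tfrac12.$$

*Proof.* By Lemma 2, $\mathcal C$ satisfies R$(b,\theta_0)$ with $b$ arbitrarily small and $\theta_0$ arbitrarily close to $1$. Apply Theorem 1 or Theorem 3, and then Lemma 3. ∎

**Remark 2.** An FNN has $O(L^2+dL)$ parameters, so its order in the number of parameters is at least $\frac14$. An XNet has $(d+4)L$ parameters, so for Allen–Cahn its order in the number of parameters is $\alpha_*$. The FNN is thus strictly better per neuron once $A\sqrt{e^{2T}-1}>1$, and strictly better per parameter once $A\sqrt{e^{2T}-1}>1+\sqrt2$.

The upper bounds also control the mean-square error along the simulated paths. Let $\Pi$ be the projection onto the ball of radius $e^TA\sqrt d$ in $\mathbb R^d$.

**Corollary 2.** Let $\alpha>0$ be smaller than the lower bound on the order in Theorem 2, 4 or 5. For $L\ge d$ there are networks $\phi_n:\mathbb R^d\to\mathbb R^d$ of the corresponding type and of width $L$ such that
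$$\sum_{n=0}^{N-1}h\,\mathbb E\big|\nabla u(t_n,X_{t_n})-\Pi\phi_n(X_{t_n})\big|^2\le Cd^C\log(2N)\,L^{-2\alpha}.$$

*Proof.* By translation we may take $\xi=0$. Lemma 5(b) or (3) gives $|\nabla u|\le e^TA\sqrt d$. With $R=1+\sqrt{2T\log(2dL)}$ we have $\mathbb P(X_{t_n}\notin Q_R)\le1/L$. On $Q_R$, apply (6) and Lemma 3 to each component, with width $\lfloor L/d\rfloor$ and a slightly larger exponent to absorb the powers of $\log L$. Finally, $\sum_nh/(T-t_n)\le C\log(2N)$. ∎

## 4 Conclusion

For the Allen–Cahn equation, XNet has the best order that one hidden layer allows. This order is set by the distance $(e^{2T}-1)^{-1/2}$ from the real axis to the complex singularities of the double-well flow, and it tends to zero exponentially in $T$. For the HJB equation the order decays like $1/A$. In both cases a second hidden layer restores the order $\frac12$.

These results concern approximation and say nothing about training. The lower bounds are for worst-case data in the uniform norm, so a particular terminal condition or sampling law may allow a higher order. The constants obtained from Lemma 4 are very large. The exact HJB order at finite $A$ remains open.

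## References

[1] X. Zheng, X. Yue, Z. Xia, X. Li, *XNet-enhanced Deep BSDE method and numerical analysis*, arXiv:2502.06238.

[2] X. Li, Z. Xia, H. Zhang, *Cauchy activation function and XNet*, arXiv:2409.19221.

[3] W. E, J. Han, A. Jentzen, *Deep learning-based numerical methods for high-dimensional parabolic partial differential equations and backward stochastic differential equations*, Commun. Math. Stat. 5 (2017).

[4] J. Han, J. Long, *Convergence of the deep BSDE method for coupled FBSDEs*, Probab. Uncertain. Quant. Risk 5 (2020).

[5] W. E, J. Han, A. Jentzen, *Algorithms for solving high dimensional PDEs: from nonlinear Monte Carlo to machine learning*, arXiv:2008.13333.

[6] A. R. Barron, *Universal approximation bounds for superpositions of a sigmoidal function*, IEEE Trans. Inform. Theory 39 (1993).

[7] W. E, S. Wojtowytsch, *Some observations on high-dimensional partial differential equations with Barron data*, arXiv:2012.01484.

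[8] T. Marwah, Z. C. Lipton, J. Lu, A. Risteski, *Neural network approximations of PDEs beyond linearity: a representational perspective*, arXiv:2210.12101.

[9] Y. Feng, J. Lu, *Solution theory of Hamilton–Jacobi–Bellman equations in spectral Barron spaces*, arXiv:2503.18656.

[10] S. Ji, X. Wang, *Variable-coefficient parabolic equations and finite-horizon Hamilton–Jacobi–Bellman equations in augmented spectral Barron spaces*, arXiv:2609.00529.

[11] M. Hutzenthaler, A. Jentzen, T. Kruse, T. A. Nguyen, *A proof that rectified deep neural networks overcome the curse of dimensionality in the numerical approximation of semilinear heat equations*, SN Partial Differ. Equ. Appl. 1 (2020).

[12] R. Eldan, O. Shamir, *The power of depth for feedforward neural networks*, arXiv:1512.03965.

[13] I. Safran, R. Eldan, O. Shamir, *Depth separations in neural networks: what is actually being separated?*, arXiv:1904.06984.

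[14] C. Bortolotto, F. Ganacim, R. I. Oliveira, *Depth separation for neural networks under Gaussian measure*, arXiv:2610.28800.

[15] H. Helson, J.-P. Kahane, Y. Katznelson, W. Rudin, *The functions which operate on Fourier transforms*, Acta Math. 102 (1959).

[16] A. Frieze, R. Kannan, *Quick approximation to matrices and applications*, Combinatorica 19 (1999).

[17] M. Zafran, *The dichotomy problem for homogeneous Banach algebras*, Ann. of Math. 108 (1978).

[18] A. A. Razborov, *Quantum communication complexity of symmetric predicates*, Izv. Math. 67 (2003).

[19] P. L. Butzer, *Linear combinations of Bernstein polynomials*, Canad. J. Math. 5 (1953).

[20] P. Henry-Labordère, X. Tan, N. Touzi, *A numerical algorithm for a class of BSDEs via the branching process*, Stochastic Process. Appl. 124 (2014).

[21] D. J. Newman, H. S. Shapiro, *Jackson's theorem in higher dimensions*, in On Approximation Theory, Birkhäuser, 1964.

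[22] A. Eskenazis, P. Ivanisvili, *Polynomial inequalities on the Hamming cube*, Probab. Theory Related Fields 178 (2020).

## Appendix A: Interpolation Algebras and Networks

**Proof of Lemma 1.** Write $|v|_j=\max(e^{\theta j}\|v\|_\infty,e^{-(1-\theta)j}\|v\|_{\mathcal X})$. Then $|vw|_{j+k}\le|v|_j|w|_k$. So the sequences with $\sum_j|v_j|_j<\infty$ form a Banach algebra under convolution. Summation is a contractive homomorphism into the bounded functions, and $\mathcal X_\theta$ is the quotient by its kernel. Translation invariance and the ordering of the norms are immediate.

Take a representation $v=\sum_jv_j$ of $\theta'$-cost $\mathsf c$, and put $V=\sum_{j\le J}v_j$. Then
$$\|v-V\|_\infty\le\mathsf c\,e^{-\theta'J},\qquad\|V\|_{\mathcal X}\le\mathsf c\,e^{(1-\theta')J}. \tag{A.1}$$
Form a new representation with $V$ at index $J$ and the $v_j$, $j>J$, unchanged. The $\theta$-cost of $V$ is at most $e^{\theta J}\|v\|_\infty+\mathsf c\,e^{-(\theta'-\theta)J}$. That of the remaining terms is at most $\mathsf c\,e^{-(\theta'-\theta)J}$. This proves (4). ∎

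**Proof of Lemma 2.** For $\mathcal B$, choose $\theta'\in(\theta_0,1)$, $\eta$ and $A_2$ such that
$$A_1:=A(1+\eta)^2<A_2<A+1,\qquad A_2\tan(\pi\theta'/4)<b.$$
By the Cauchy–Schwarz inequality, $\|v\|_{\mathcal B}\le A_1$ for $v\in\mathcal V$. For $\zeta\in\partial D_b$, the function $\psi(z)=(\zeta-A_2\tanh z)^{-1}$ is holomorphic on $|\operatorname{Im}z|<\pi\theta'/4$ and bounded there, uniformly in $\zeta$. Shifting the contour in the Fourier transform of $e^{-z^2}\psi(z)$ gives
$$\psi(z)=e^{z^2}\int_{\mathbb R}\chi(s)e^{isz}\,ds\quad(z\in\mathbb R),\qquad|\chi(s)|\le Ce^{-\pi\theta'|s|/4}.$$

Let $\psi_j$ be the contribution of $j\le\pi|s|/4<j+1$, and put $\varphi_j(z)=\psi_j(\operatorname{artanh}(z/A_2))$. This function is holomorphic for $|z|<A_2$, where $|\operatorname{Im}\operatorname{artanh}(z/A_2)|<\pi/4$. Hence
$$|\varphi_j|\le Ce^{-\theta'j}\ \text{ on }[-A_1,A_1],\qquad|\varphi_j|\le Ce^{(1-\theta')j}\ \text{ on }|z|\le\tfrac12(A_1+A_2).$$
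The Taylor series of $\varphi_j$ gives $\|\varphi_j(v)\|_{\mathcal B}\le Ce^{(1-\theta')j}$. So the representation $(\zeta-v)^{-1}=\sum_j\varphi_j(v)$ has $\theta_0$-cost at most $C\sum_je^{-(\theta'-\theta_0)j}$.

For $\mathcal C$, extend $s\mapsto(\zeta-s)^{-1}$ from $[-A,A]$ to a function of period $2A+2$ whose $C^4$ norm is bounded uniformly in $\zeta\in\partial D_b$. Its Fourier coefficients are $O(n^{-4})$. Substituting $v$ into the Fourier series gives $\|(\zeta-v)^{-1}\|_{\mathcal C}\le C$. ∎

**Proof of Lemma 3.** Use (A.1) with $\theta$ in place of $\theta'$ and $J=\lceil\frac12\log L\rceil$. It then suffices to approximate $\operatorname{Re}V$ on $Q_R$, for $V\in\mathcal X$, with error $C(dR)^C\|V\|_{\mathcal X}\sqrt{\log(2L)/L}$.

We use the usual sampling argument [6]. Let $k_1,\dots,k_L$ be independent, identically distributed real functions on $Q_R$, bounded by $1$ and $1$-Lipschitz. Hoeffding's inequality on an $L^{-1/2}$-net gives
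$$\mathbb E\sup_{Q_R}\Big|\frac1L\sum_ik_i-\mathbb Ek_1\Big|\le C\sqrt{d\log(2RdL)/L}. \tag{A.2}$$
Put $r_\omega=R\sqrt d\,|\omega|$, so that $|\omega\cdot x|\le r_\omega$ on $Q_R$.

*XNet.* Let $\Gamma_\omega$ be the boundary of $\{|\operatorname{Re}\zeta|\le r_\omega+1,\ |\operatorname{Im}\zeta|\le1\}$. On $Q_R$,
$$V(x)=\frac1{2\pi i}\int\oint_{\Gamma_\omega}\frac{e^{i\zeta}}{\zeta-\omega\cdot x}\,d\zeta\,\nu_V(d\omega).$$
The units $(1+|\omega|)^{-1}(\zeta-\omega\cdot x)^{-1}$ are bounded by $1$ and $1$-Lipschitz on $Q_R$. The formula expresses $V$ as a mixture of them, with total mass at most
$$CR\sqrt d\int(1+|\omega|)^2\,d|\nu_V|\le CRd^{3/2}\|V\|_{\mathcal B}.$$
Take real parts and apply (A.2). The sampled points $\zeta$ are almost surely nonreal.

*FNN.* For $|s|\le r$, Taylor's formula reads
$$\varphi(s)=\varphi(-r)+\varphi'(-r)(s+r)_++\int_{-r}^r\varphi''(c)(s-c)_+\,dc. \tag{A.3}$$
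By the definition of $\mathcal C$, we have $\operatorname{Re}V=\sum_j\varphi_j(v_j)$ with $v_j\in\mathcal V$ and $\sum_j\|\varphi_j\|_{C^2}\le C\|V\|_{\mathcal C}$. Apply (A.3) with $r=A$, and then (A.2). This approximates $\operatorname{Re}V$ to the required accuracy by
$$b_0+\sum_{k\le L}b_k(v^{(k)}-c_k)_+,\qquad v^{(k)}\in\mathcal V,\quad\sum_{k\ge1}|b_k|\le C\|V\|_{\mathcal C}.$$

Next apply (A.3) to $e^{is}$ with $r=r_\omega$. On $Q_R$, every $v\in\mathcal V$ is then a constant plus an integral of the units $(1+2r_\omega)^{-1}(\omega\cdot x-c)_+$, with real coefficients bounded by $1$, against the measure
$$(1+2r_\omega)\big(\delta_{-r_\omega}(dc)+1_{\{|c|\le r_\omega\}}\,dc\big)\,|\nu|(d\omega).$$
This measure does not depend on $v$, and its mass is at most $CR^2d^2$. Draw $L$ units from it once, and use them as the first hidden layer for all the $v^{(k)}$. The outer ReLU is $1$-Lipschitz. So (A.2), summed with the weights $|b_k|$, gives the required bound on the expected error. ∎

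## Appendix B: Complex Double-Well Dynamics

**Proof of Lemma 5.** We begin with (c). Equation (2) is equivalent to
$$S_sw=e^sP_sw-\int_0^se^{s-s'}P_{s-s'}(S_{s'}w)^3\,ds'.$$
Its homogeneous terms are $U_1(s)=e^sP_sw$ and
$$U_n(s)=-\int_0^se^{s-s'}P_{s-s'}\sum_{n_1+n_2+n_3=n}U_{n_1}U_{n_2}U_{n_3}(s')\,ds'.$$
By induction, $U_n(s)$ is an integral of products of $n$ translates of $w$ against a signed measure $\lambda_{n,s}$. The same recursion, with $P$ and the minus sign removed, generates the Taylor coefficients of $\beta(s,\cdot)$. These coefficients therefore bound $\|\lambda_{n,s}\|$. For $\|w\|_\infty<\rho(s)$ the series converges, solves (2) and is holomorphic in $w$. Bounded solutions are unique by Gronwall's inequality.

For (a), write $S_sw=p+iq$ on its interval of existence. Then $p$ and $q$ solve linear heat equations with the respective potentials
$$1-p^2+3q^2,\qquad1-3p^2+q^2.$$
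Let $\|\operatorname{Im}w\|_\infty\le b<\rho(T)$. The Feynman–Kac formula gives
$$\|q(s)\|_\infty\le\gamma(s):=b\exp\int_0^s\big(1+\|q(s')\|_\infty^2\big)\,ds'.$$
Thus $\gamma'\le\gamma+\gamma^3$, and so $\|q(s)\|_\infty\le\beta(T,b)$ for $s\le T$. The same formula then gives
$$\|p(s)\|_\infty\le\|\operatorname{Re}w\|_\infty\,e^{T(1+3\beta(T,b)^2)}.$$
Hence finitely many applications of (c), with a locally uniform step, reach time $T$. This proves existence, holomorphy and the bound.

For (b), the difference of two real solutions $U,U'$ solves a linear heat equation with potential $1-(U^2+UU'+U'^2)\le1$. Apply the Feynman–Kac formula once more. ∎

## Appendix C: Lower Bounds for One Hidden Layer

We prove Lemmas 6 and 7 together. The profile $\Psi$ is given by (9) or (10), and is smooth on $[-1,1]$. Put $p=1/\alpha$.

A *two-index function* is a function $\psi(a\cdot x,a'\cdot x)$ with $\psi$ continuous. The hypothesis gives a constant $C_0$ such that, for $0<\varepsilon\le1$ and $g\in\mathcal G_d(A)$,
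$$S_Tg\text{ is within }\varepsilon\text{ on }Q_1\text{ of a sum of at most }C_0d^{C_0}\varepsilon^{-p}\text{ two-index functions.} \tag{C.1}$$
If the hypothesis concerns the gradient, (C.1) follows by inserting the approximants into the identity $v(x)=v(0)+\sum_jx_j\int_0^1\partial_jv(sx)\,ds$.

For an integer $r\ge1$, let $c_1,\dots,c_r$ be the Richardson coefficients, defined by
$$\sum_{i=1}^rc_i=1,\qquad\sum_{i=1}^rc_i\,i^{-k}=0\quad(1\le k<r).$$
Constants $C$ below may depend on $r$, whereas $C_0$ does not. For $m\ge2$, let $q_m$ be one of the two functions
$$\frac1m\sum_{j=1}^m\cos x_j,\qquad\prod_{j=1}^m\frac{1+\cos x_j}2. \tag{C.2}$$
Each has Fourier mass $1$ and frequencies in $\{-1,0,1\}^m$. All its partial derivatives are therefore bounded by $1$.

**Step 1: removing the diffusion.** Put $R_m=\pi\sqrt m$. Divide $mK$ coordinates into $m$ blocks of length $K$, and let $(\Sigma x)_j$ be $R_m$ times the mean of block $j$. Then $\Sigma\Sigma^{\mathsf T}=\kappa I$ with $\kappa=R_m^2/K$. Moreover, $\Sigma$ has a linear right inverse that maps $[-R_m,R_m]^m$ into the unit cube. Assume that $m\kappa\le1$.

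For Allen–Cahn, take $d=mK$ and $g=Aq_m\circ\Sigma\in\mathcal G_d(A)$. Then $S_Tg=u^\kappa\circ\Sigma$, where $u^\kappa$ is the value at time $T$ of the solution of
$$\partial_sU=\tfrac\kappa2\Delta U+U-U^3,\qquad U(0)=Aq_m.$$

For HJB, take $d=mK+1$ and
$$g(x,x_0)=B\cos2x_0+(A-B)\,q_m(\Sigma x)\sin x_0.$$
Its frequencies satisfy $|\omega|^2\le4\le d$, so $g\in\mathcal G_d(A)$. By (3), $S_Tg(x,0)=u^\kappa(\Sigma x)$ with $u^\kappa=-\log P_{\kappa T}(\mathcal Z\circ q_m)$.

In both cases there are functions $u_k$, independent of $\kappa$, such that
$$\Big\|u^\kappa-\sum_{k<r}\kappa^ku_k\Big\|_\infty\le C(m\kappa)^r,\qquad u_0=\Psi\circ q_m. \tag{C.3}$$
For HJB this is Taylor's formula in $\kappa$. Indeed, $\mathcal Z\ge e^{-A}$ on $[-1,1]$ and $\|\Delta^k(\mathcal Z\circ q_m)\|_\infty\le Cm^k$.

For Allen–Cahn, let $U_0$ solve $\partial_sU_0=U_0-U_0^3$ with $U_0(0)=Aq_m$. For $k\ge1$, solve
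$$\partial_sU_k=\tfrac12\Delta U_{k-1}+U_k-\sum_{k_1+k_2+k_3=k}U_{k_1}U_{k_2}U_{k_3},\qquad U_k(0)=0.$$
This is a linear ordinary differential equation for $U_k$. By induction, the partial derivatives of $U_k$ of any fixed order are $O(m^k)$. So $\sum_{k<r}\kappa^kU_k$ solves the equation up to a residual $O((m\kappa)^r)$. Its difference from $U$ solves a linear equation with this source and with potential at most $1$. This gives (C.3) with $u_k=U_k(T)$.

Now take $K=\lceil\pi^2m^2\varepsilon^{-1/r}\rceil$ and use the block lengths $K,2K,\dots,rK$. By (C.3), $\sum_ic_iu^{\kappa/i}$ is within $C\varepsilon$ of $\Psi\circ q_m$. All dimensions involved are at most $Cm^3\varepsilon^{-1/r}$. Apply (C.1) and compose with the right inverses. We obtain a sum $\Phi$ of at most
$$Cm^{3C_0}\varepsilon^{-p-C_0/r}$$
two-index functions on $\mathbb R^m$, with $|\Phi-\Psi\circ q_m|\le C\varepsilon$ on the ball of radius $R_m$.

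**Step 2: passing to polynomial profiles.** We smooth with a polynomial kernel on a sphere, in the spirit of [21]. This requires no bound on the individual terms of $\Phi$.

Regard $\Phi$ and $F=\Psi\circ q_m$ as functions of a unit vector $\xi\in\mathbb R^{2m}$, through $x=R_m(\xi_1,\dots,\xi_m)$. Let $J$ be the Markov operator on the unit sphere with kernel proportional to $(1+\xi\cdot\xi')^n$. It commutes with orthogonal maps, and its range consists of polynomials of degree at most $n$.

Suppose that $\varphi$ depends only on the projection $\xi_E$ onto a subspace $E$. Then $J\varphi$ is invariant under the orthogonal group of $E^\perp$. It is therefore a polynomial in $\xi_E$ and $|\xi_{E^\perp}|^2=1-|\xi_E|^2$, hence a polynomial of degree at most $n$ in $\xi_E$ alone. The operator $J_r=I-(I-J)^r$ has the same property, and its norm on $L^\infty$ is at most $2^r$.

To estimate $F-J_rF$, write
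$$J\varphi(\xi)=\mathbb E\,\varphi(e^{\vartheta\mathcal I}\xi).$$
Here $\mathcal I$ is a uniformly random orthogonal matrix with $\mathcal I^2=-I$. The angle $\vartheta\in[0,\pi]$ is independent of it, and $\sin^2(\vartheta/2)$ has the law $\mathrm{Beta}(m-\frac12,n+m-\frac12)$. Thus $\mathbb E\vartheta\le\pi\sqrt{m/n}$.

It follows that $(I-J)^rF(\xi)$ is, up to sign, the expected mixed difference of
$$(s_1,\dots,s_r)\mapsto F(e^{s_r\mathcal I_r}\cdots e^{s_1\mathcal I_1}\xi)$$
over the box $\prod_i[0,\vartheta_i]$, for independent copies $(\vartheta_i,\mathcal I_i)$. The $k$-th derivative of $F$ in $\xi$ has operator norm at most $C(R_m\sqrt m)^k\le Cm^k$. Hence
$$\|F-J_rF\|_\infty\le C(m^3/n)^{r/2}.$$
With $n=\lceil m^3\varepsilon^{-2/r}\rceil$ we get $\|F-J_r\Phi\|_\infty\le C\varepsilon$.

Evaluate this approximation at the points $x=\pi(s-s')$ with $s,s'\in\{0,1\}^m$, which lie in the ball of radius $R_m$. A polynomial of degree $n$ in two linear forms of $s-s'$ defines a matrix of rank at most $(n+1)^2$. So the matrix
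$$M_{ss'}=\Psi\big(q_m(\pi(s-s'))\big)$$
is entrywise within $C\varepsilon$ of a real matrix of rank at most $Cm^{3C_0+6}\varepsilon^{-p-(C_0+4)/r}$. Since $r$ is arbitrary, for every $p'>p$ there is a constant $C$ such that, for all $m\ge2$ and $0<\varepsilon\le1$,
$$M\text{ is entrywise within }\varepsilon\text{ of a matrix of rank at most }Cm^C\varepsilon^{-p'}. \tag{C.4}$$

**Step 3: the bound $\alpha\le\frac12$ for Allen–Cahn.** For the second function in (C.2), $M=\Psi(1)I$. Take $\varepsilon=2^{-m/2}$ with $m$ large. An entrywise $\varepsilon$-approximation $M'$ has $\operatorname{tr}M'\ge2^{m-1}\Psi(1)$ and squared Frobenius norm $\|M'\|_F^2\le C2^m$. Therefore
$$\operatorname{rank}M'\ge\frac{(\operatorname{tr}M')^2}{\|M'\|_F^2}\ge\frac{2^m}C.$$
By (C.4), every $p'>p$ satisfies $p'\ge2$. Hence $\alpha\le\frac12$.

**Step 4: from rank to a bound on the lens.** From now on, use the first function in (C.2). To a matrix $N$ indexed by $\{0,1\}^m$, associate the polynomial
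$$G_N(z)=4^{-m}\sum_{s,s'}N_{ss'}\prod_{j=1}^m\big(1+z(-1)^{s_j+s'_j}\big)=2^{-m}\sum_{I\subset\{1,\dots,m\}}z^{|I|}\langle e_I,Ne_I\rangle,$$
where $(e_I)$ is the orthonormal Walsh basis. Write $|N|=\max|N_{ss'}|$.

For $z\in[-1,1]$, the first expression is an average of entries, so $|G_N(z)|\le|N|$. For $|z|\le1$, the second expression is bounded by $2^{-m}$ times the trace norm of $N$, hence by $\sqrt{\operatorname{rank}N}\,|N|$. Apply the three-lines theorem to $G_N\circ\tanh$ on the strips $0\le\pm\operatorname{Im}\zeta\le\pi/4$. This gives
$$|G_N|\le(\operatorname{rank}N)^{\theta/2}\,|N|\quad\text{on }\Lambda_\theta,\qquad0<\theta\le1. \tag{C.5}$$

Fix $\theta<\theta'<\min\{1,2\alpha\}$, and choose $p'>p$ with $p'\theta'<2$. Let $M_j$ be the approximation in (C.4) with $\varepsilon=e^{-j}$, and put $M_{-1}=0$. Applying (C.5) to $M_j-M_{j-1}$ and summing gives
$$|G_M|\le Cm^C\sum_{j\ge0}e^{j(p'\theta'/2-1)}\le C_1m^{C_1}\quad\text{on }\Lambda_{\theta'}. \tag{C.6}$$

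**Step 5: recovering the profile.** For $z\in[-1,1]$, $G_M(z)$ is the Bernstein polynomial
$$\mathsf B_m(z)=\mathbb E\,\Psi(\bar\sigma),$$
where $\bar\sigma$ is the average of $m$ independent signs of mean $z$. We accelerate its convergence as in [19].

Choose a new integer $r$ with $r(1-\theta/\theta')\ge C_1+1$. The central moments of $\bar\sigma$ of positive order are polynomials in $z$ and $1/m$ that vanish at $1/m=0$. Also $\mathbb E|\bar\sigma-z|^{2r}\le Cm^{-r}$. Taylor's formula therefore gives, uniformly on $[-1,1]$,
$$\mathsf B_m=\Psi+\sum_{1\le k<r}m^{-k}\Psi_k+O(m^{-r}),$$
with functions $\Psi_k$ independent of $m$. So the polynomials $\Theta_m=\sum_{i\le r}c_i\mathsf B_{im}$ satisfy
$$|\Theta_m-\Psi|\le Cm^{-r}\ \text{ on }[-1,1],\qquad|\Theta_m|\le Cm^{C_1}\ \text{ on }\Lambda_{\theta'},$$
where the second bound comes from (C.6). A last application of the three-lines theorem gives
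$$|\Theta_{2m}-\Theta_m|\le Cm^{C_1-r(1-\theta/\theta')}\le\frac Cm\quad\text{on }\Lambda_\theta.$$
Thus $\Theta_{2^j}$ converges uniformly on $\Lambda_\theta$ to a holomorphic extension of $\Psi$. This proves Lemmas 6 and 7. ∎
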